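# A Short Convergence Proof for the Preconditioned Difference of Convex Algorithm with Truncated Quadratic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Sun showed by Kurdyka–Łojasiewicz (KL) analysis that their preconditioned difference of convex algorithm with extrapolation converges globally, with a local linear rate, for truncated quadratic regularization. We give a short proof without KL theory. There are finitely many truncation patterns, so from some iteration on, the current pattern always recurs infinitely often. This reduces the theorem to an elementary inequality for a convex quadratic. The proof allows every choice of subgradients and gives an explicit rate that is independent of the starting point. For the subgradients used in practice, it also removes the assumption of level-boundedness.

## 1 Introduction

This paper concerns the isotropic and anisotropic truncated quadratic models

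$$
\min_x\ \frac12\|Ax-b\|^2+\frac\mu2\sum_{j}\min\Big(|(\nabla x)_j|^2,\frac\lambda\mu\Big),\tag{ITQ}
$$

$$
\min_x\ \frac12\|Ax-b\|^2+\frac\mu2\sum_{j}\sum_{l=1}^2\min\Big(|(\nabla_l x)_j|^2,\frac\lambda\mu\Big).\tag{ATQ}
$$

Here $x\in\mathbb R^n$ is an image, $j$ runs over its pixels, $\nabla=(\nabla_1,\nabla_2)$ is the discrete gradient, $A$ is linear, $b$ is the observed image and $\lambda,\mu>0$. These models go back to the line processes of Geman and Geman [8] and the weak membrane of Blake and Zisserman [2]. After absorbing $\sqrt\mu$ into the difference operators, both objectives, and their color versions, take the form

$$
F(x)=\frac12\|Ax-b\|^2+\frac12\sum_{i=1}^N\min(|K_ix|^2,\tau_i),\tag{1.1}
$$

with matrices $K_i$ and thresholds $\tau_i>0$. We work with (1.1) throughout. It is a difference of convex (DC) functions, $F=G-P_2$, where

$$
G(x)=\frac12\|Ax-b\|^2+\frac12\sum_{i=1}^N(|K_ix|^2+\tau_i),\qquad
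P_2(x)=\frac12\sum_{i=1}^N\max(|K_ix|^2,\tau_i).
$$

Deng and Sun [6] introduced a preconditioned version, preDCA$_e$, of the extrapolated DC algorithm of Wen, Chen and Pong [18]. Their main result [6, Theorems 3 and 4] is that, for level-bounded $F$, the iterates have finite length and converge to a stationary point $\bar x$, with $\|x^t-\bar x\|=O(\eta^t)$ for some $\eta<1$.

Their proof has several stages. The KL exponent of $F$ is obtained from the minimum rule of Li and Pong [12, Theorem 3.1] and transferred to an auxiliary function of two variables. That function is shown to be constant on the set of accumulation points, so that the uniformized KL property [3] applies. A concavity argument gives finite length, and a further recursion for tail sums, as in [1], gives the rate. Liu, Pong and Takeda [13] treat nonsmooth $P_2$ along similar lines, with a potential involving its conjugate. KL analysis is also used for alternating minimization of the same models in [5].

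The other established route is that of Luo and Tseng [14], which combines an error bound for the distance to the stationary set with separation of the stationary values. It was applied to extrapolated proximal gradient methods in [17]. Dong and Tao [7] and Tao and Li [16] extended it to DC algorithms in which the subtracted function is a finite maximum. The piecewise arguments of [7, 12, 16] are the closest in spirit to ours.

This paper makes three contributions. First, we prove convergence, finite length and the linear rate together, from one scalar recursion. At each iterate a convex quadratic touches $F$ from above. If the truncation pattern of that iterate recurs infinitely often, the same quadratic touches $F$ at arbitrarily late iterates, so its minimum is at most the limiting energy. This observation replaces the KL calculus, the study of accumulation points and the error bound for the stationary set. Second, we obtain an explicit $\eta$, and for the subgradients implemented in [6] we allow an arbitrary operator $A$. Third, for those subgradients we show that the limit is stationary for the limiting subdifferential, which is stronger than stationarity in the DC sense.

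The other ingredients are known, and we prove them in the form needed. The touching quadratics are the line process energies of [2, 9]. The descent estimate is a form of those in [6, 18], with the energy weighted as in [17]. Deriving a linear rate directly from a gradient inequality is due to Polyak [15]; see also [11]. Apart from linear algebra, we quote only the sum and maximum rules for convex subdifferentials.

Section 2 contains the proof, which is complete at the end of Section 2.2. Section 3 evaluates the rate for image denoising and gives two examples concerning the hypotheses. Section 4 concludes.

## 2 Preconditioned DCA$_e$: convergence and recurring patterns

### 2.1 Preliminaries and touching quadratics

As in [6], write $G=f+P_1$, where either $f(x)=\frac12\|Ax-b\|^2$ or $f=0$. In both cases $f$ and $P_1$ are convex quadratics, so their Hessians are constant. Fix a symmetric positive definite matrix $M\succeq\nabla^2f$, and write $\|x\|_M^2=\langle x,Mx\rangle$. This includes the setting of [6], where $M\succeq L_0I$ and $L_0>0$ is at least the Lipschitz constant of $\nabla f$.

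**Algorithm 1** (preDCA$_e$ [6]). Choose $x^0=x^{-1}\in\mathbb R^n$ and numbers $\beta_t\ge0$ with $\beta:=\sup_t\beta_t<1$. For $t=0,1,\dots$, take any $\xi^t\in\partial P_2(x^t)$ and set

$$
\begin{aligned}
y^t&=x^t+\beta_t(x^t-x^{t-1}),\\
x^{t+1}&=\operatorname*{argmin}_y\Big\{\langle\nabla f(y^t)-\xi^t,y\rangle+\frac12\|y-y^t\|_M^2+P_1(y)\Big\}.
\end{aligned}\tag{2.1}
$$

The preconditioner is $M_p:=M+\nabla^2P_1$. With $R:=M-\nabla^2f$, we have

$$
0\preceq R\preceq M_p,\qquad M_p-R=\nabla^2G.\tag{2.2}
$$

Define the *pattern* of $x$ to be

$$
S(x):=\big\{s\in[0,1]^N:\ s_i=1\text{ if }|K_ix|^2>\tau_i,\quad s_i=0\text{ if }|K_ix|^2<\tau_i\big\}.
$$

It is a face of the cube, so there are at most $3^N$ patterns.

For finite convex functions, the subdifferential of a sum is the sum of the subdifferentials. The subdifferential of a maximum of finitely many differentiable convex functions is the convex hull of the active gradients. These two rules [10, Chapter D, Section 4] give

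$$
\partial P_2(x)=\Big\{\sum_is_iK_i^*K_ix:\ s\in S(x)\Big\}.
$$

Choosing $\xi^t$ therefore amounts to choosing $s^t\in S(x^t)$ and setting $\xi^t=\sum_is_i^tK_i^*K_ix^t$. The implementation in [6] uses

$$
s_i^t=1\ \text{ if }|K_ix^t|^2\ge\tau_i,\qquad s_i^t=0\ \text{ otherwise}.\tag{2.3}
$$

For $s\in[0,1]^N$, consider the nonnegative convex quadratic

$$
q_s(x):=\frac12\|Ax-b\|^2+\frac12\sum_{i=1}^N\big((1-s_i)|K_ix|^2+s_i\tau_i\big).
$$

Comparing term by term, we find

$$
F\le q_s,\qquad F(x)=q_s(x)\ \text{ if }s\in S(x),\qquad A^*A\preceq\nabla^2q_s\preceq M_p-R.\tag{2.4}
$$

Recall that $F$ is *level-bounded* if every set $\{x:F(x)\le\alpha\}$ is bounded.

**Lemma 1.** *Let $\mathcal S\subseteq[0,1]^N$. If $F$ is level-bounded or $\mathcal S$ is finite, there is $\sigma\in(0,1]$ such that*

$$
q_s(x)-\inf q_s\le\frac1{2\sigma}\|\nabla q_s(x)\|_{M_p^{-1}}^2\qquad(s\in\mathcal S,\ x\in\mathbb R^n).\tag{2.5}
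$$

*If $F$ is level-bounded, one can take $\sigma=\lambda_{\min}(M_p^{-1}A^*A)$.*

*Proof.* Fix $s$, and choose linear coordinates in which $M_p$ is the identity and $\nabla^2q_s$ is diagonal. The diagonal entries $\theta_j\in[0,1]$ are the eigenvalues of $M_p^{-1}\nabla^2q_s$. Since $q_s$ is bounded below, there are numbers $c_j$ such that, in these coordinates,

$$
q_s(x)-\inf q_s=\frac12\sum_j\theta_j(x_j-c_j)^2,\qquad
\|\nabla q_s(x)\|^2_{M_p^{-1}}=\sum_j\theta_j^2(x_j-c_j)^2.
$$

Thus any positive lower bound for the nonzero $\theta_j$, uniform in $s\in\mathcal S$, can serve as $\sigma$. One exists if $\mathcal S$ is finite.

If $F$ is level-bounded, then $\ker A=\{0\}$, because $F$ is bounded on $\ker A$. By (2.4), we then have $\theta_j\ge\lambda_{\min}(M_p^{-1}A^*A)>0$ for every $s$. ∎

### 2.2 Global convergence and linear convergence rate

For a sequence generated by Algorithm 1, put

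$$
d^t:=x^t-x^{t-1},\qquad a_t:=\|d^t\|_{M_p},\qquad g^t:=\nabla q_{s^t}(x^t)=\nabla G(x^t)-\xi^t,
$$

and define the energy

$$
E_t:=F(x^t)+\frac{1+\beta^2}4a_t^2.
$$

**Proposition 1.** *For every $t\ge0$,*

$$
\|g^t\|_{M_p^{-1}}\le a_t+a_{t+1},\qquad E_t-E_{t+1}\ge\frac{1-\beta^2}4\,(a_t^2+a_{t+1}^2).\tag{2.6}
$$

*Proof.* The optimality condition for (2.1) is

$$
\nabla f(y^t)-\xi^t+M(x^{t+1}-y^t)+\nabla P_1(x^{t+1})=0.
$$

Expanding the affine maps $\nabla f$ and $\nabla P_1$ at $x^t$ turns this into

$$
g^t=\beta_tRd^t-M_pd^{t+1}.\tag{2.7}
$$

The first inequality follows, since $0\preceq M_p^{-1/2}RM_p^{-1/2}\preceq I$ by (2.2). Next, (2.4) and (2.7) give

$$
\begin{aligned}
F(x^{t+1})-F(x^t)&\le q_{s^t}(x^{t+1})-q_{s^t}(x^t)\\
&\le\langle g^t,d^{t+1}\rangle+\tfrac12\langle(M_p-R)d^{t+1},d^{t+1}\rangle\\
&=\beta_t\langle Rd^t,d^{t+1}\rangle-\tfrac12\langle Rd^{t+1},d^{t+1}\rangle-\tfrac12a_{t+1}^2\\
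&\le\tfrac12\beta_t^2\langle Rd^t,d^t\rangle-\tfrac12a_{t+1}^2\\
&\le\tfrac12\beta^2a_t^2-\tfrac12a_{t+1}^2.
\end{aligned}
$$

The fourth line uses $\langle Ru,u\rangle\ge0$ for $u=d^{t+1}-\beta_td^t$. Adding $\frac{1+\beta^2}4(a_{t+1}^2-a_t^2)$ to both sides proves the second inequality. ∎

**Theorem 1.** *Let $\{x^t\}$ be generated by Algorithm 1. Assume at least one of the following:*

*(a) $F$ is level-bounded;*

*(b) $s^t\in\{0,1\}^N$ for all $t$, as holds for the rule (2.3).*

*Take $\sigma$ from Lemma 1, with $\mathcal S=[0,1]^N$ in case (a) and $\mathcal S=\{0,1\}^N$ in case (b). Then $\sum_t\|x^{t+1}-x^t\|<\infty$, and there are $\bar x\in\mathbb R^n$ and $C>0$ such that*

$$
\|x^t-\bar x\|\le C\eta^t\quad\text{for all }t\ge0,\qquad\eta:=\sqrt{1-\frac{\sigma(1-\beta^2)}6}\in(0,1).
$$

*Proof.* By (2.6), the nonnegative sequence $E_t$ is nonincreasing. Let $\zeta$ be its limit and put $e_t:=E_t-\zeta\ge0$.

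There are finitely many patterns. Hence there is $t_0$ such that, for each $t\ge t_0$, we have $S(x^k)=S(x^t)$ for infinitely many $k$. For these $k$ we have $s^t\in S(x^k)$, so (2.4) gives

$$
\inf q_{s^t}\le q_{s^t}(x^k)=F(x^k)\le E_k.
$$

Letting $k\to\infty$ through these indices, we obtain

$$
\inf q_{s^t}\le\zeta\qquad(t\ge t_0).\tag{2.8}
$$

Now use (2.8), (2.5), (2.6) and $\sigma\le1$. For $t\ge t_0$,

$$
\begin{aligned}
e_t&\le q_{s^t}(x^t)-\inf q_{s^t}+\frac{a_t^2}2
\le\frac{(a_t+a_{t+1})^2}{2\sigma}+\frac{a_t^2}2\\
&\le\frac3{2\sigma}(a_t^2+a_{t+1}^2)
\le\frac6{\sigma(1-\beta^2)}(e_t-e_{t+1}).
\end{aligned}
$$

This says that $e_{t+1}\le\eta^2e_t$, so $e_t=O(\eta^{2t})$. By (2.6) again, $a_{t+1}^2\le4e_t/(1-\beta^2)$, and therefore $\|x^{t+1}-x^t\|=O(\eta^t)$. Summing the geometric series and its tails proves all the assertions. ∎

It remains to identify the limit. A vector $v$ is a *regular subgradient* of $F$ at $z$ if $F(u)\ge F(z)+\langle v,u-z\rangle+o(\|u-z\|)$ as $u\to z$. Since $F$ is continuous, its *limiting subdifferential* $\partial F(x)$ consists of the limits of regular subgradients at points tending to $x$.

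**Theorem 2.** *The limit in Theorem 1 satisfies*

$$
0\in\nabla f(\bar x)+\nabla P_1(\bar x)-\partial P_2(\bar x).\tag{2.9}
$$

*If the rule (2.3) is used, then also $0\in\partial F(\bar x)$.*

*Proof.* By (2.6), $g^t\to0$, so $\xi^t=\nabla G(x^t)-g^t\to\nabla G(\bar x)$. Passing to the limit in $P_2(z)\ge P_2(x^t)+\langle\xi^t,z-x^t\rangle$ gives $\nabla G(\bar x)\in\partial P_2(\bar x)$, which is (2.9).

Suppose that (2.3) is used. Since $\tau_i>0$, we can choose $0<\varepsilon_t<1/(t+1)$ so small that $z^t:=(1+\varepsilon_t)x^t$ satisfies

$$
|K_iz^t|^2>\tau_i\ \text{ if }s_i^t=1,\qquad|K_iz^t|^2<\tau_i\ \text{ if }s_i^t=0.
$$

Then $F=q_{s^t}$ near $z^t$. Thus $F$ is differentiable at $z^t$, and

$$
\nabla F(z^t)=g^t+\varepsilon_t(\nabla^2q_{s^t})x^t\to0.
$$

As $z^t\to\bar x$, we conclude that $0\in\partial F(\bar x)$. ∎

**Remark 1.** Assumption (a) is the standing hypothesis of [6, Section 2.2], and (2.9) is the stationarity condition derived there. Theorems 1 and 2 thus contain [6, Theorems 3 and 4]. They also contain [6, Theorem 2]: the steps tend to zero, the only accumulation point of $(x^t,x^{t-1})$ is $(\bar x,\bar x)$, and $F(x^t)+\frac12\|d^t\|_M^2\to F(\bar x)$. For arbitrary subgradients, (2.9) cannot be strengthened to $0\in\partial F(\bar x)$; see Example 1.

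### 2.3 The KL exponent

We have not needed the fact that $F$ has KL exponent $1/2$ [6, Theorem 1]. For completeness we derive it from Lemma 1, for arbitrary $A$. The argument is a variant of the proof of the minimum rule in [12].

**Proposition 2.** *(i) If $v\in\partial F(x)$, then $v=\nabla q_s(x)$ for some $s\in\{0,1\}^N$ with $q_s(x)=F(x)$.*

*(ii) For every $\bar x$ there are $c,\delta>0$ such that $F(x)-F(\bar x)\le c\|v\|^2$ whenever $F(x)<F(\bar x)+\delta$ and $v\in\partial F(x)$.*

*Proof.* Let $v^k\to v$ be regular subgradients at points $z^k\to x$. After passing to a subsequence, a single $s\in\{0,1\}^N$ belongs to every $S(z^k)$. By (2.4), $v^k$ is then a regular subgradient of the smooth function $q_s$ at $z^k$. Hence $v^k=\nabla q_s(z^k)$ and $q_s(z^k)=F(z^k)$. Taking limits proves (i).

For (ii), choose $\delta$ so that none of the finitely many numbers $\inf q_s$, $s\in\{0,1\}^N$, lies in $(F(\bar x),F(\bar x)+\delta)$. For $s$ as in (i), we have $\inf q_s\le F(x)<F(\bar x)+\delta$, and so $\inf q_s\le F(\bar x)$. Lemma 1 with $\mathcal S=\{0,1\}^N$ gives $F(x)-F(\bar x)\le\|v\|_{M_p^{-1}}^2/(2\sigma)$. ∎

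## 3 Examples

### 3.1 Image denoising

Consider (ITQ) or (ATQ) with $A=I$, $f(x)=\frac12\|x-b\|^2$, and forward differences with Neumann boundary conditions. Then $\nabla^2P_1=-\mu\Delta$, where $-\Delta$ is the graph Laplacian of the pixel grid and $0\preceq-\Delta\preceq8I$. The method of [6] fixes $L_0\ge1$ and applies $k\ge1$ symmetric Gauss–Seidel sweeps, starting at $y^t$, to

$$
Tx=L_0y^t-\nabla f(y^t)+\xi^t,\qquad T:=L_0I-\mu\Delta.
$$

For any ordering of the pixels, write $T=D-U-U^*$, with $D$ diagonal and $U$ strictly lower triangular. One sweep has preconditioner $B=T+UD^{-1}U^*$. The entries of $U$ are nonnegative and the row sums of $D^{-1}(U+U^*)$ are at most one. Therefore

$$
\|D^{-1/2}UD^{-1/2}\|\le\|D^{-1/2}(U+U^*)D^{-1/2}\|\le1.
$$

It follows that $T\preceq B\preceq T+D\preceq(2L_0+12\mu)I$.

As in [4], $k$ sweeps act as one step with a preconditioner $B_k$. Explicitly,

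$$
T^{1/2}B_k^{-1}T^{1/2}=I-(I-W)^k,\qquad W:=T^{1/2}B^{-1}T^{1/2}.
$$

Since $0\prec W\preceq I$, we get $T\preceq B_k\preceq B$. The method is thus Algorithm 1 with $M=B_k+\mu\Delta\succeq L_0I$ and $M_p=B_k$. Theorem 1 applies with $\sigma=1/\lambda_{\max}(B_k)$, and

$$
\eta^2\le1-\frac{1-\beta^2}{12L_0+72\mu}.
$$

This bound does not depend on the image size, the data, the parameter $\lambda$ or the starting point.

### 3.2 The role of the hypotheses

**Example 1** (stationarity for arbitrary subgradients). Take an image with two pixels, $A=I$, $b=(-1,1)$ and $\mu=\lambda=1$. Then $N=1$, $K_1x=x_2-x_1$ and $\tau_1=1$. At $\bar x=(-\frac12,\frac12)$ we have

$$
S(\bar x)=[0,1],\qquad\nabla q_s(\bar x)=(s-\tfrac12)(1,-1).
$$

If $x^0=\bar x$ and $s^t=\frac12$ for all $t$, the iterates are constant by (2.7). However, Proposition 2(i) shows that $0\notin\partial F(\bar x)$.

In particular, $g^t$ need not be a limiting subgradient, so a KL inequality for $\partial F$ does not apply to it directly. This difficulty does not arise in the proof of Theorem 1, where $g^t$ is the gradient of a quadratic.

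**Example 2** (the linear rate can fail without (a) or (b)). On $\mathbb R^2$, let

$$
F(x)=\tfrac12(x_1-1)^2+\tfrac12\min(|x|^2,1).
$$

Take $f=0$, $M=\operatorname{diag}(1,2)$ and $\beta_t=0$, so that $M_p=3I$. With $w_t=1-s^t$, equation (2.7) reads

$$
x^{t+1}=\Big(1-\frac{w_t}3\Big)x^t+\frac{1-x_1^t}3\,(1,0).
$$

Suppose that $x^t$ lies on the unit circle and has positive coordinates. Then every $w_t\in[0,1]$ is allowed. The choice $w_t=0$ gives $|x^{t+1}|>1$, while $w_t=1-x_1^t$ gives $|x^{t+1}|\le1$. We can therefore keep all iterates on this open quarter circle, with

$$
0<w_t\le1-x_1^t\le(x_2^t)^2.
$$

Since $x_2^t$ decreases, $x^t$ converges. A positive limit of $x_2^t$ would force $w_t\to0$ by the second coordinate of the recursion, and then $x_1^t\to1$ by the first, which is a contradiction. Hence $x^t\to(1,0)$. Finally, $x_2^{t+1}/x_2^t=1-w_t/3\to1$, so the error is not $O(\eta^t)$ for any $\eta<1$.

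## 4 Discussion and Conclusions

The convergence theorem of Deng and Sun follows from a descent estimate, the gradient inequality for a convex quadratic, and the recurrence of truncation patterns. The patterns need not stabilize, and the limit may lie on a truncation threshold. For the rule (2.3), boundedness of the iterates is a conclusion of the proof, so deblurring with a noninjective operator is covered as well.

The factor $\eta$ is explicit, but the index $t_0$ and the constant $C$ depend on the sequence, and we give no bound for them. As in [6], the rate is asymptotic and the limit need not be a global minimizer.
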